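# A Three-Term Conjugate Gradient Projection Method with Optimal Complexity for Monotone Equations under General Lipschitz Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable monotone equations whose local Lipschitz constant at $x$ is at most $\ell(\|F(x)\|)$, where $\ell$ is any positive, continuous, nondecreasing function. A derivative-free projection method with $O(n)$ storage is built on the three-term direction of Koorapetse and Kaelo. Given a bound $R$ on the distance to a solution, but no information on $\ell$, it reaches residual $\varepsilon$ in $O(\mathcal N)$ evaluations, with $\mathcal N$ explicit in $\ell$, $R$ and $\varepsilon$. For every $\ell$, $R$ and $\varepsilon$, this order is optimal among deterministic methods in dimension at least $\mathcal N$. For $\ell(t)=L_0+L_1t$ and $\varepsilon\le L_0/L_1$, the order is exactly $1+L_0R/\varepsilon+(L_1R)^{6/5}$. In that case $R$ need not be known, since underestimating it costs only an additive logarithm.

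**Keywords:** nonlinear monotone equations, derivative-free, generalized Lipschitz continuity, evaluation complexity.

**AMS Subject Classification:** 90C06; 90C56; 90C60; 65K05; 47H05.

## 1 Introduction

We consider large systems of equations
$$F(x)=0,\tag{1.1}$$
in which $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,
$$(F(x)-F(y))^\top(x-y)\ge0,\qquad x,y\in\mathbb R^n.$$
Such systems express optimality in convex minimization, saddle point problems and monotone games. Throughout, $R$ denotes the distance from the starting point $x_0$ to the solution set, or a bound on it when a class of problems is meant.

A hyperplane projection method [15] finds a point $z_k$ with $F(z_k)^\top(x_k-z_k)>0$ and sets
$$x_{k+1}=x_k-\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}F(z_k).\tag{1.2}$$
The method TCGM of Koorapetse and Kaelo [8] obtains $z_k$ from a line search along a three-term conjugate gradient direction. Their main theorem gives $\liminf_k\|F(x_k)\|=0$ when $F$ is globally Lipschitz and (1.1) is solvable. Related methods converge without Lipschitz continuity, see for example [5]. We ask how many evaluations of $F$ are needed to reach $\|F\|\le\varepsilon$.

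For $L$-Lipschitz maps, Yoon and Ryu [19] showed that the optimal order is $LR/\varepsilon$. Later work lets the Lipschitz constant grow with the residual:
$$\limsup_{y\to x}\frac{\|F(y)-F(x)\|}{\|y-x\|}\le\ell(\|F(x)\|),\qquad x\in\mathbb R^n.\tag{1.3}$$
For gradients this is the generalized smoothness of Li et al. [10]. For example, test problem 5 of [8] is not globally Lipschitz, but it satisfies (1.3) with $\ell(t)=5+t$.

For $\ell(t)=L_0+L_1t$, Choudhury and Loizou [3] and Yoon et al. [18] obtained bounds of order $\varepsilon^{-2}$ for extragradient and projection methods. Tyurin et al. [17, Table 58] obtained
$$O\big(1+L_0R/\varepsilon+(L_1R)^{4/3}\big)$$
with $L_0$, $L_1$ and $R$ known.

The closest work is that of Rudomanov et al. [14], to whom the exponent $6/5$ is due. For this $\ell$ and known $R$, they determined the complexity to be
$$1+L_0R/\varepsilon+(L_1R)^{6/5}\tag{1.4}$$
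up to a factor $\log^{4/5}(2+L_1R)$. Their lower bound also covers randomized methods.

In this paper we determine the deterministic complexity in high dimension, up to a constant factor, for every positive, continuous, nondecreasing $\ell$. Define
$$m(T)=\int_0^T\frac{dt}{\ell(t)},\qquad A_\varepsilon(T)=\Big(\int_\varepsilon^T\frac{\ell(t)^2}{t^3}\,dt\Big)^{1/2}.$$
The complexity is
$$\mathcal N(R,\varepsilon)=1+\sup_{T\ge\varepsilon}\ \min\Big\{R\,A_\varepsilon(T),\ \frac{R^2}{m(T)^2}\Big\}.\tag{1.5}$$
One modification of TCGM, given the radius only, attains it for all $\ell$ at once. For deterministic methods and $\varepsilon\le L_0/L_1$, this closes the logarithmic gap in (1.4). For linear $\ell$ we also remove the need to know $R$. Formula (1.5) further shows that every exponent of $R$ between $1$ and $2$ occurs for some $\ell$.

Section 2 describes the method, and Section 3 proves its convergence and the upper bounds. Section 4 constructs the problems that give the matching lower bound. Section 5 concludes.

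## 2 Algorithm

As in the hybrid projection-proximal method of Solodov and Svaiter [16], we take for $z_k$ an approximate zero of
$$H(u)=F(u)+\lambda(u-x_k).$$
It is computed with the direction of [8]. With inner iterates $u_i$ and $H_i=H(u_i)$, this direction is
$$d_0=-H_0,\qquad d_i=-H_i+\beta_id_{i-1}-\theta_iw_{i-1},\tag{2.1}$$
$$\beta_i=\frac{\|H_i\|^2-\frac{\|H_i\|}{\|H_{i-1}\|}|H_i^\top H_{i-1}|}{\mu\|H_i\|\|d_{i-1}\|-H_{i-1}^\top d_{i-1}},\qquad\theta_i=\frac{H_i^\top w_{i-1}}{\mu\|w_{i-1}\|^2}.\tag{2.2}$$
Here $w_{i-1}=H_i-H_{i-1}+r(u_i-u_{i-1})+d_{i-1}$, $\mu>1$ and $r>0$. We put $\theta_i=0$ if $w_{i-1}=0$. Write
$$d_i=-a_iH_i+e_i\ \text{ with }\ e_i^\top H_i=0,\qquad\nu=1-1/\mu,\qquad\eta=\nu/20.$$

*Algorithm 1* [Inner iteration, with input $x_k$, $\lambda>0$, $u_0$]. For $i=0,1,\dots$:

1. If $\|H_i\|\le\frac12\|F(u_i)\|$, return $u_i$.
2. Compute $d_i$ by (2.1)–(2.2). Set $\alpha_i=1/\lambda$ if $i=0$, and $\alpha_i=2\alpha_{i-1}$ otherwise.
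3. Let $v_i=u_i+\alpha_id_i$ and $u_{i+1}=u_i-t_iH(v_i)$, where $t_i=H(v_i)^\top(u_i-v_i)/\|H(v_i)\|^2$. Halve $\alpha_i$ and recompute until
$$p_i:=\|H(v_i)-H_i\|\le\eta\|H_i\|,\qquad q_i:=\|H_{i+1}-H(v_i)\|\le\eta(p_i+\|e_i\|).\tag{2.3}$$
The point $u_{i+1}$ is formed only if the first test holds.

Algorithm 1 is slow where $\ell(\|F\|)$ is large, so it needs a good starting point. We find one by normalized steps, as in [12, Section 3.2], on a sequence of shrinking balls. The shrinking plays the role of recursive regularization in [1, 9], but requires no regularization parameter. Below, $B(c,\varrho)$ is a closed ball and $P_K$ is the projection onto $K$.

*Algorithm 2* [Ball search, with input $c_0$, $\varrho>0$, $N=2^s$]. For $j=0,\dots,s-1$:

1. Set $N_j=2^{-j}N$, $\varrho_j=2^{-j}\varrho$, $\gamma_j=\varrho_j/\sqrt{N_j}$ and $K_j=B(c_j,\varrho_j)$.
2. Starting from $y_0=c_j$, compute $g_i=F(y_i)/\|F(y_i)\|$ and $y_{i+1}=P_{K_j}(y_i-\gamma_jg_i)$ for $0\le i<N_j$.
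3. Let $\bar y_j$ be the average of $y_0,\dots,y_{N_j-1}$ with weights proportional to $1/\|F(y_i)\|$. Set $c_{j+1}=(c_j+\bar y_j)/2$.

Return $y=c_s$ and $F(y)$.

In the main method, to *project with* $z$ means to set $z_k=z$, compute $x_{k+1}$ by (1.2), evaluate $F(x_{k+1})$ and increase $k$. We write $F_k=F(x_k)$.

*Algorithm 3* [Main method]. The run stops as soon as any evaluated point has $\|F\|\le\varepsilon$.

1. Choose $x_0$, $\varepsilon\ge0$, $\mu>1$, $\rho\in(0,1)$ and $D_0,r,\sigma,\kappa>0$. Set $k=0$, $D=D_0$, $N=1$.
2. Try $\alpha=\kappa\rho^i$ for $i=0,\dots,N-1$. At the first $\alpha$, if any, with $F(x_k-\alpha F_k)^\top F_k\ge\sigma\alpha\|F_k\|^2$, project with $x_k-\alpha F_k$.
3. Set $\bar x=x_k$. Obtain $y$ from Algorithm 2 with input $\bar x,34D,N$. Set $z=y$ and $\lambda=\|F(y)\|/D$.
4. Replace $z$ by the output of Algorithm 1 with input $x_k,\lambda,z$. Project with $z$ and halve $\lambda$.
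5. If $\|x_k-\bar x\|>2D$, or if the squared lengths of the steps (1.2) since Step 3 sum to more than $D^2$, double $D$ and go to Step 2. Otherwise go to Step 4.
6. (Interruption.) Once Steps 4–5 have used $N$ evaluations since Step 3, break them off, double $N$ and go to Step 2.

One execution of Step 4 is a *stage*, and the work between two visits to Step 2 is a *cycle*. A cycle uses at most $5N$ evaluations. The method stores a fixed number of vectors and uses $\varepsilon$ only for stopping.

ASSUMPTION 1.

- (i) $F$ is continuous and monotone on $\mathbb R^n$.
- (ii) Condition (1.3) holds for a continuous nondecreasing $\ell:[0,\infty)\to(0,\infty)$.
- (iii) Problem (1.1) has a solution.

The assumption of [8] is the case of constant $\ell$.

## 3 Convergence analysis

The letter $C$ denotes constants that depend only on $\mu$ and may change from line to line. Put $\Delta_k=\|x_{k+1}-x_k\|$.

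**Lemma 1.** *Let Assumption 1(i) and (iii) hold. For every solution $x^*$,*
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Delta_k^2,\tag{3.1}$$
*and $D$ is doubled only when $D<R$. If $z_k$ comes from a stage with parameter $\lambda$, then*
$$\|F(z_k)\|\le2\lambda\Delta_k,\qquad\|z_k-x_{k+1}\|\le\Delta_k.\tag{3.2}$$

*Proof.* After a stage we have $\lambda(x_k-z_k)=F(z_k)-H(z_k)$ and $\|H(z_k)\|\le\frac12\|F(z_k)\|$. The component of this vector along $F(z_k)$ is therefore at least $\frac12\|F(z_k)\|$, and it equals $\lambda\Delta_k$. The orthogonal component is $\lambda(x_{k+1}-z_k)$ and has norm at most $\frac12\|F(z_k)\|$. This gives (3.2).

In both Step 2 and Step 4 we thus have $F(z_k)^\top(x_k-z_k)>0\ge F(z_k)^\top(x^*-z_k)$. So (1.2) projects $x_k$ onto a half-space containing $x^*$, which gives (3.1). Consequently $\sum\Delta_k^2\le R^2$ and $\|x_k-\bar x\|\le2R$, and either condition in Step 5 implies $D<R$. $\square$

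The function $m$ is strictly increasing and concave with $m(0)=0$. Hence $m(\theta T)\le\theta m(T)$ for $\theta\ge1$.

**Lemma 2.** *Let Assumption 1(ii) hold, and let $\|F(u)\|\le t$. Then for all $v$,*
$$m\big(t+\|F(v)-F(u)\|\big)\le m(t)+\|v-u\|.\tag{3.3}$$
*Moreover, $F$ is $\ell(2t)$-Lipschitz on $B(u,t/\ell(2t))$.*

*Proof.* A bound on the pointwise Lipschitz constant throughout a convex set is a Lipschitz constant on that set. As a function of $v$, the left side of (3.3) has pointwise constant at most $\ell(\|F(v)\|)/\ell(t+\|F(v)-F(u)\|)\le1$. This proves (3.3). Since $m(t)+t/\ell(2t)\le m(2t)$, we have $\|F\|\le2t$ on the stated ball, and the last claim follows. $\square$

The next lemma shows that the three-term direction keeps the residual under control. Inequality (3.6) in its proof adapts the argument of [4] for the extragradient method. Put
$$V_i=\|H_i\|^2+\frac{\nu}{100}\|e_i\|^2.$$

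**Lemma 3.** *Let $F$ be monotone, $\lambda\ge0$ and $H_0\ne0$. If (2.3) holds at all steps before step $i$, then*
$$1\le a_i\le3,\quad\|d_i\|\le3\|H_i\|,\quad\|e_i\|\le2\|H_i\|,\quad\|H_i\|^2\le V_i\le\tfrac32\|H_i\|^2.\tag{3.4}$$
*If it also holds at step $i$, then*
$$-H(v_i)^\top d_i\ge\tfrac34\|H_i\|^2,\qquad V_{i+1}\le(1-\lambda\alpha_i)V_i.\tag{3.5}$$

*Proof.* The bounds (3.4) hold for $i=0$. Assume them and (2.3) at step $i$. Then $-H(v_i)^\top d_i\ge(1-3\eta)\|H_i\|^2$. This gives the first part of (3.5), and also $t_i\|H(v_i)\|^2\ge\frac34\alpha_i\|H_i\|^2$. Moreover,
$$\|H_{i+1}-H_i\|\le p_i+q_i\le4\eta\|H_i\|\le\tfrac15\|H_i\|,$$
so $H_{i+1}\ne0$ and $H_{i+1}^\top d_i<0$.

Let $\varphi$ be the angle between $H_i$ and $H_{i+1}$. Since $H_i^\top d_i<0$,
$$0\le\beta_{i+1}\|d_i\|\le\|H_{i+1}\|(1-|\cos\varphi|)\le\|H_{i+1}\|\sin\varphi\le\min\{\|H_{i+1}\|,\,p_i+q_i\}.$$
Also $\theta_{i+1}w_i=\mu^{-1}\Pi H_{i+1}$, where $\Pi$ is the orthogonal projector onto the span of $w_i$. Hence $\|d_{i+1}+H_{i+1}\|\le2\|H_{i+1}\|$ and $H_{i+1}^\top d_{i+1}\le-\|H_{i+1}\|^2$. This proves (3.4) for $i+1$.

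Next,
$$w_i=-(a_i+rt_i)H_{i+1}+(1+a_i)(H_{i+1}-H_i)+rt_i(H_{i+1}-H(v_i))+e_i.$$
Dividing by $a_i+rt_i$ and using $a_i\ge1$, we obtain
$$\|(I-\Pi)H_{i+1}\|\le2(p_i+q_i)+q_i+\|e_i\|.$$
The components of $\Pi H_{i+1}$ and $(I-\Pi)H_{i+1}$ orthogonal to $H_{i+1}$ are opposite. Therefore
$$\|e_{i+1}\|\le\mu^{-1}\|e_i\|+4(p_i+q_i)\le(1-\nu/2)\|e_i\|+5p_i.$$
By convexity of the square, $\|e_{i+1}\|^2\le(1-\nu/2)\|e_i\|^2+50p_i^2/\nu$.

Finally, $(H_{i+1}-H_i)^\top(u_{i+1}-u_i)\ge\lambda\|u_{i+1}-u_i\|^2$ gives
$$\|H_{i+1}\|^2-\|H_i\|^2=q_i^2-p_i^2+2(H_{i+1}-H_i)^\top H(v_i)\le q_i^2-p_i^2-2\lambda t_i\|H(v_i)\|^2.\tag{3.6}$$
Since $q_i^2\le\nu^2(p_i^2+\|e_i\|^2)/200$, the last two estimates yield
$$V_{i+1}\le V_i-\tfrac32\lambda\alpha_i\|H_i\|^2\le(1-\lambda\alpha_i)V_i.\qquad\square$$

By a *level* we mean an integer power of $2$.

**Lemma 4.** *Let Assumption 1 hold, and put $\ell_i=\lambda+\ell(4\sqrt{V_i})$. If $\|F(u_i)\|\le2\|H_i\|$, every $\alpha_i\in(0,\eta/(3\ell_i)]$ satisfies (2.3). If all steps begun so far by Algorithm 1 have $\|H_i\|\ge g>0$, they use at most*
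$$C\sum_{g\le t<2\|H_0\|}\Big(1+\frac{\ell(4t)}{\lambda}\Big)\tag{3.7}$$
*evaluations, where $t$ runs over levels.*

*Proof.* We have $\|u_{i+1}-u_i\|\le\|v_i-u_i\|\le3\alpha_i\|H_i\|$. By Lemma 2 with $t=2\sqrt{V_i}$, the map $H$ is $\ell_i$-Lipschitz on a ball containing these points. Thus $p_i\le\eta\|H_i\|$. Furthermore,
$$\|u_{i+1}-v_i\|=\alpha_i\operatorname{dist}\big(d_i,\operatorname{span}H(v_i)\big)\le\alpha_i(3p_i+\|e_i\|),$$
which gives the second test.

A step is begun only if $\|F(u_i)\|<2\|H_i\|$. Put $\bar\alpha_i=\eta/(6\ell_i)$, which is nondecreasing by (3.5). Then $\alpha_0\ge\bar\alpha_0$, and $\alpha_i<\bar\alpha_i$ is possible only if $\alpha_i=2\alpha_{i-1}$. Hence $\min\{\alpha_i,\bar\alpha_i\}$ is nondecreasing, and it at least doubles whenever $\alpha_i<\bar\alpha_i$. There are at most $\log_2(\ell_0/\lambda)$ such steps.

Among the other steps, (3.5) shows that at most $C(1+\ell(4t)/\lambda)$ have $\sqrt{V_i}\in(t/2,t]$. As $V_0=\|H_0\|^2$, only the levels in (3.7) occur.

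Steps $0,\dots,i$ contain $i+\log_2(1/(\lambda\alpha_i))\le i+\log_2(6\ell_0/(\eta\lambda))$ halvings, and each trial costs at most two evaluations. Both logarithms are absorbed by the term of the highest level. $\square$

**Lemma 5.** *Let Assumption 1 hold. The output $y$ of Algorithm 2 satisfies*
$$m(\|F(y)\|)\le C\Big(m(\|F(u)\|)+\frac{\varrho}{\sqrt N}\Big)\qquad\text{for all }u\in B(c_0,\varrho/2).$$

*Proof.* In round $j$, expanding $\|y_{i+1}-w\|^2$ and summing gives
$$\sum_{i<N_j}g_i^\top(y_i-w)\le\frac{\varrho_j^2}{2\gamma_j}+\frac{N_j\gamma_j}2=N_j\gamma_j,\qquad w\in K_j.\tag{3.8}$$
Put $\zeta_j=N_j\gamma_j/\sum_i\|F(y_i)\|^{-1}$. By monotonicity, $F(w)^\top(\bar y_j-w)\le\zeta_j$ on $K_j$.

Let $\Gamma_j(p)=\max_{w\in K_j}F(p)^\top(p-w)$ for $0\le j\le s$, with $K_s=B(c_s,\varrho/N)$. We have $K_{j+1}=(K_j+\bar y_j)/2\subset K_j$, and
$$p-w=2\Big(p-\frac{w+\bar y_j}2\Big)+(\bar y_j-p).$$
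Therefore
$$\Gamma_j(p)\le2\Gamma_{j+1}(p)+\zeta_j,\qquad p\in K_{j+1}.$$
A variational inequality with a continuous map on a nonempty compact convex set has a solution [6]. So there is $\hat p_j\in K_j$ with $\Gamma_j(\hat p_j)=0$, and then $\Gamma_0(\hat p_j)\le\varrho\sum_{l<j}\zeta_l/\varrho_l$.

Since $B(u,\varrho/2)\subset K_0$, monotonicity gives, for $p\in K_0$,
$$\Gamma_0(p)\ge\tfrac\varrho2\|F(p)\|+F(p)^\top(p-u)\ge\tfrac\varrho2\|F(p)\|-\tfrac{3\varrho}2\|F(u)\|.$$
Hence
$$\|F(\hat p_j)\|\le T_j:=3\|F(u)\|+2\sum_{l<j}\zeta_l/\varrho_l.$$

We now bound $\zeta_j$. Let $o_j$ be the maximum of $\|F(v)-F(\hat p_j)\|$ over $v\in B(\hat p_j,3\gamma_j)$. We have $F(y_i)^\top(y_i-\hat p_j)\ge F(\hat p_j)^\top(y_i-\hat p_j)\ge0$. So by (3.8), at least half of the indices $i$ satisfy $g_i^\top(y_i-\hat p_j)\le2\gamma_j$. For such an index put $v=\hat p_j+3\gamma_jg_i$. Then $\|v-y_i\|\le5\varrho_j$, and
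$$\gamma_j\|F(y_i)\|\le F(y_i)^\top(v-y_i)\le F(v)^\top(v-y_i)\le F(\hat p_j)^\top(v-y_i)+5\varrho_jo_j\le3\gamma_jT_j+5\varrho_jo_j.$$
Thus $\zeta_j\le6\gamma_jT_j+10\varrho_jo_j$, and $T_{j+1}\le(1+12/\sqrt{N_j})(T_j+20o_j)$.

By (3.3), $m(T_j+o_j)\le m(T_j)+3\gamma_j$. Concavity of $m$ now gives
$$m(T_{j+1})\le\big(1+12/\sqrt{N_j}\big)\big(m(T_j)+60\gamma_j\big).$$
Here $\sum_jN_j^{-1/2}\le3$ and $\sum_j\gamma_j\le4\varrho/\sqrt N$. Therefore $m(T_s)\le C(m(\|F(u)\|)+\varrho/\sqrt N)$. Finally $\|y-\hat p_s\|\le\varrho/N$, and (3.3) completes the proof. $\square$

**Lemma 6.** *Let Assumption 1 hold and $\varepsilon>0$, and consider a cycle that ends by doubling $N$. Let $\hat u$ minimize $\|F\|$ on $B(\bar x,17D)$, and put*
$$\varepsilon'=\max\big\{\varepsilon,\min\{\|F(\hat u)\|,\|F(y)\|\}\big\},\qquad T=560\|F(y)\|,\qquad J=\ln(T/\varepsilon').$$
*Then the value of $N$ used in this cycle satisfies $N\le C\big(J^2+D\,A_{\varepsilon'}(T)\big)$.*

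*Proof.* Every evaluated point has $\|F\|>\varepsilon$, so $\varepsilon'\le\|F(y)\|$ and $J>1$. Number the stages begun in the cycle by $j=0,1,\dots$. Stage $j$ has parameter $\lambda_j=2^{-j}\|F(y)\|/D$. Let $G_j$ be its value of $\|H_0\|$.

We have $G_0\le35\lambda_0D$. For $j\ge1$, (3.2) gives $G_j\le5\lambda_j\delta_j$, where $\delta_j$ is the length of the preceding step (1.2). Step 5 ensures $\sum_j\delta_j^2\le D^2$. Hence
$$G_j\le35\|F(y)\|,\qquad\sum_jG_j^2/\lambda_j^2\le CD^2.\tag{3.9}$$
By (3.2), stage $j\ge1$ starts at a point $z\in B(\bar x,3D)$ with $\varepsilon'\le\|F(z)\|\le2^{2-j}\|F(y)\|$. So there are at most $CJ$ stages.

We claim that every inner step begun has $\|H_i\|\ge\varepsilon'/2$. Such a step has $\|F(u_i)\|<2\|H_i\|$, and so $\lambda_j\|u_i-x_k\|\le3\|H_i\|$. If $\|H_i\|\le5\lambda_jD$, then $u_i\in B(\bar x,17D)$ and $\|H_i\|>\|F(u_i)\|/2\ge\varepsilon'/2$. Otherwise $j=0$, because $\|H_i\|\le G_j$, and then $\|H_i\|>5\|F(y)\|\ge\varepsilon'$. This proves the claim.

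Sum (3.7) over the stages with $g=\varepsilon'/2$. All levels lie in $[\varepsilon'/2,T/8]$. The terms equal to $1$, together with the evaluations $F(x_{k+1})$, thus contribute at most $CJ^2$.

For each level $t$ that occurs, let $j(t)$ be the last stage with $t<2G_j$. Since $1/\lambda_j$ doubles at each stage, the other terms sum to at most
$$\sum_t\frac{2\ell(4t)}{\lambda_{j(t)}}\le2\Big(\sum_t\frac{\ell(4t)^2}{t^2}\Big)^{1/2}\Big(\sum_j\sum_{t<2G_j}\frac{t^2}{\lambda_j^2}\Big)^{1/2}.$$
The last factor is at most $CD$ by (3.9). The preceding one is at most $CA_{\varepsilon'}(T)$, because $\ell(4t)^2/t^2\le C\int_{4t}^{8t}\ell(s)^2s^{-3}ds$. The stages used $N$ evaluations, so the lemma follows. $\square$

The first theorem uses a standard argument and needs no Lipschitz condition.

**Theorem 1.** *Let Assumption 1(i) and (iii) hold, and let $\varepsilon=0$. For any $D_0>0$, either Algorithm 3 stops at a solution or $\{x_k\}$ converges to a solution.*

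*Proof.* Suppose that the run is infinite. By Lemma 1, $D$ is doubled finitely often, so $N\to\infty$. The points at which cycles begin are bounded and have a cluster point $\hat x$.

Suppose $F(\hat x)\ne0$. Then some $\hat\alpha=\kappa\rho^i$ satisfies the test of Step 2 strictly at $\hat x$, and hence also near $\hat x$. In infinitely many cycles beginning near $\hat x$, Step 2 therefore accepts an $\alpha\in[\hat\alpha,\kappa]$. In these cycles $\Delta_k\ge\sigma\hat\alpha^2\|F_k\|^2/\|F(z_k)\|$ is bounded away from zero, which contradicts $\sum\Delta_k^2<\infty$. Thus $F(\hat x)=0$, and (3.1) gives $x_k\to\hat x$. $\square$

**Theorem 2.** *Let Assumption 1 hold, $\varepsilon>0$ and $D_0\ge R$. Then Algorithm 3 finds a point with $\|F\|\le\varepsilon$ within $C\,\mathcal N(D_0,\varepsilon)$ evaluations. The constant $C$ depends only on $\mu$.*

*Proof.* By Lemma 1, $D=D_0$ throughout and $B(\bar x,D)$ always contains a solution. So every completed cycle doubles $N$, and in Lemma 6 we have $F(\hat u)=0$ and $\varepsilon'=\varepsilon$. Lemma 5 gives
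$$m(T)\le560\,m(\|F(y)\|)\le CD/\sqrt N.\tag{3.10}$$
Write $A=A_\varepsilon(T)$. By Hölder's inequality,
$$J=\int_\varepsilon^T\Big(\frac{\ell(t)^2}{t^3}\Big)^{1/3}\Big(\frac1{\ell(t)}\Big)^{2/3}dt\le\big(A\,m(T)\big)^{2/3}\le C\Big(\frac{DA}{\sqrt N}\Big)^{2/3}.$$
If $DA\le N$, this gives $J^2\le CDA$, and Lemma 6 gives $N\le CDA$. The last inequality is trivial if $DA>N$. Together with (3.10),
$$N\le C\min\{D\,A_\varepsilon(T),\,D^2/m(T)^2\}\le C\,\mathcal N(D,\varepsilon).$$
The run is therefore finite. Its cycle costs, at most $5N$ each, are bounded by a geometric series with sum at most $C\,\mathcal N(D_0,\varepsilon)$. $\square$

**Theorem 3.** *Let Assumption 1 hold with $\ell(t)=L_0+L_1t$, and let $\varepsilon>0$. Take any $D_0>0$ and put $\bar R=\max\{R,D_0\}$. Then Algorithm 3 finds a point with $\|F\|\le\varepsilon$ within*
$$C\Big(1+\frac{L_0\bar R}{\varepsilon}+(L_1\bar R)^{6/5}+\ln\frac{\bar R}{D_0}\Big)$$
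*evaluations.*

*Proof.* Consider a cycle that doubles $N$. Put $a=L_0D/\varepsilon$, $b=L_1D$ and $\Psi(D)=1+a+b^{6/5}$. We show that $N\le C\Psi(D)$. For this purpose we may enlarge $L_1$ so that $b\ge1$, which at most doubles $\Psi(D)$. We use the notation of Lemma 6.

If $\|F(y)\|\le\|F(\hat u)\|$, then $J=\ln560$. Otherwise $\|F(\hat u)\|\le\varepsilon'$. Lemma 5, applied with the larger growth function $L_0+L_1(\varepsilon'+t)$, then gives
$$\ln\Big(1+\frac{\|F(y)\|}{\varepsilon'+L_0/L_1}\Big)\le C\Big(1+\frac b{\sqrt N}\Big).$$
Since $L_0/L_1\le a\varepsilon'$, in both cases $J\le C(1+\ln(1+a)+b/\sqrt N)$. Also $DA_{\varepsilon'}(T)\le C(a+b\sqrt J)$.

If $N\ge\Psi(D)$, then $J\le CN^{1/3}$, and Lemma 6 gives
$$N\le C\big(N^{2/3}+a+bN^{1/6}\big).$$
Hence $N\le C\Psi(D)$.

As $D$ never decreases, this bound holds in every cycle, with a larger $C$. By Lemma 1, $D\le2\bar R$, so the run is finite. The cycles that double $N$, and the last cycle, cost at most $C\Psi(2\bar R)$ in total. The cycles that double $D$ cost at most $C\sum\Psi(2^iD_0)$, summed over $i\ge0$ with $2^iD_0<R$. This sum is at most $C(\Psi(\bar R)+\ln(\bar R/D_0))$. $\square$

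Lemmas 3 and 4 also give a rate for the unmodified method when its initial step is small.

**Corollary 1.** *Let Assumption 1 hold, $\kappa\le\eta/(3\ell(4\|F_0\|))$ and $\sigma\kappa\le1/12$. Then the iterates of TCGM [8, Algorithm 1] satisfy $\|F_k\|\le2R/(\kappa\sqrt{k+1})$.*

*Proof.* Take $\lambda=0$, so that $H=F$. By induction, Lemma 3 and the first part of Lemma 4 show that the step $\kappa$ satisfies (2.3) and that $V_k$ is nonincreasing. The line search of TCGM accepts this step, because $-F(z_k)^\top d_k\ge\frac34\|F_k\|^2\ge\sigma\kappa\|d_k\|^2$. Hence $\Delta_k\ge\frac57\kappa\|F_k\|$. By (3.1),
$$(k+1)\|F_k\|^2\le\sum_{i\le k}V_i\le\frac32\sum_{i\le k}\|F_i\|^2\le\frac{3R^2}{\kappa^2}.\qquad\square$$

## 4 Worst-case test problems

We now show that Theorem 2 is sharp. The problems consist of blocks that must be solved one after another. Each block is built from a shift matrix, as in lower bounds for fixed point iterations [13]. The passage to arbitrary methods is the resisting oracle argument of [2, 11]. We use Kirszbraun's theorem [7]: a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.

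For an integer $k\ge1$, let $S(v_1,\dots,v_{2k})=(0,v_1,\dots,v_{2k-1})$. Put $q=1-1/(4k)$, $M=(I-qS)/2$ and $Q(v)=v^\top Mv$. Then $\|M\|\le1$ and
$$Q(v)=\|Mv\|^2+\tfrac14\big(\|v\|^2-q^2\|Sv\|^2\big)\ge\|Mv\|^2+\frac{\|v\|^2}{16k}.\tag{4.1}$$

**Lemma 7.** *Let $\tau>0$, $b\ge m(\tau)$ and $\Lambda=\tau\sqrt k/b$. On $\mathbb R^{2k}$ there exist a monotone $2\Lambda$-Lipschitz map $G$, a Lipschitz function $\chi$ with values in $[0,1]$, and an open ball $\mathcal B$ with the following properties.*

- *(a) $G$ has a zero in $\mathcal B$ of norm at most $114b\sqrt k$.*
- *(b) On $\mathcal B$, $\chi=0$ and $\|G'\|\le\ell(\|G\|)$. Outside $\mathcal B$, $\|G\|\ge\tau$.*
- *(c) $|(G(x)-\Lambda Mx)^\top v|\le3300\Lambda b\sqrt{Q(v)}$ for all $x$ and $v$.*
- *(d) Almost everywhere, $|\nabla\chi^\top v|\le\sqrt{Q(v)}/(5b)$ for all $v$, and $G'=\Lambda M$ if $\nabla\chi\ne0$.*
- *(e) If $x$ is supported in the first $i$ coordinates, $0\le i\le k$, then $\chi(x)=1$ and $G(x)$ is supported in the first $i+1$.*

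*Proof.* Let $f$ solve $f'=\min\{1,\ell(\tau f)/\Lambda\}$ with $f(0)=0$. It is convex and reaches the value $1$ at
$$h=\int_0^1\max\{1,\Lambda/\ell(\tau s)\}\,ds\le1+\Lambda m(\tau)/\tau\le2\sqrt k.$$
Define $\Phi(y)=f(\|y\|)y/\|y\|$ for $\|y\|\le h$, with $\Phi(0)=0$, and $\Phi(y)=My$ for $\|y\|\ge20k$.

On the ball, $\Phi'$ is symmetric with eigenvalues in $[0,f'(\|y\|)]\subset[0,1]$. By this and (4.1), $I-\Phi$ is nonexpansive on each of the two sets. For $\|u\|\le h$ and $\|y\|\ge20k$, (4.1) gives
$$\begin{aligned}2(My-\Phi(u))^\top(y-u)-\|My-\Phi(u)\|^2&\ge\|My\|^2-2(h+1)\|My\|-1+\frac{\|y\|^2}{8k}-2\|y\|\\&\ge-(h+1)^2-1+10k\ge0.\end{aligned}$$
So $I-\Phi$ is nonexpansive on the union, and we extend it by Kirszbraun's theorem. The resulting $\Phi$ is monotone and $2$-Lipschitz. Monotonicity between $y$ and $hy/\|y\|$ shows that $\|\Phi(y)\|\ge1$ for $\|y\|\ge h$.

Let $\xi_i=80\sqrt k\,q^{i-1}$ for $1\le i\le2k$. Since $\frac12\le q^{i-1}\le1$, we have $56k\le\|\xi\|\le114k$, and the last $k$ coordinates of $\xi$ have norm at least $40k$. Also $M\xi=(40\sqrt k,0,\dots,0)^\top$ and $Q(\xi)=3200k$. With $y=\sqrt k\,x/b-\xi$, define
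$$G(x)=\tau\Phi(y),\qquad\chi(x)=\min\Big\{1,\max\Big\{0,\frac{\|y\|}{20k}-1\Big\}\Big\},\qquad\mathcal B=\{x:\|y\|<h\}.$$
Properties (a), (b) and (e) follow from the facts just listed. Property (d) follows from $\|\nabla\chi\|\le1/(20b\sqrt k)$ and (4.1).

For (c), we may assume $Q(v)=k$. Then $\|v\|\le4k$ and $|v_1|\le2\sqrt k$ by (4.1). Put $E=\Phi(y)-My$, which vanishes unless $\|y\|<20k$. In that case $\|y+v\pm\xi\|\ge20k$, and monotonicity between $y$ and $y+v\pm\xi$ gives $E^\top(v\pm\xi)\le Q(v\pm\xi)$. Averaging over the two signs gives $E^\top v\le Q(v)+Q(\xi)=3201k$. The same holds for $-v$. Finally,
$$G(x)-\Lambda Mx=\tau(E-M\xi),\qquad|(M\xi)^\top v|\le80k,\qquad\tau k=\Lambda b\sqrt{Q(v)},$$
which proves (c). $\square$

**Lemma 8.** *Let $\tau_1\ge\dots\ge\tau_K>\varepsilon$ and $b\ge m(\tau_1)$. Let $k_1,\dots,k_K$ be positive integers with sum $P$, and suppose that $\Lambda_j=\tau_j\sqrt{k_j}/b$ satisfy*
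$$\Lambda_j\le\ell(\tau_j),\qquad\Lambda_{j-1}\ge1320^2\Lambda_j\quad(j\ge2).$$
*Let $n\ge3P$. For every deterministic method there is a map on $\mathbb R^n$ satisfying Assumption 1, with a zero within $342b\sqrt P$ of $x_0$, whose norm exceeds $\varepsilon$ at the first $P$ points evaluated.*

*Proof.* Take the blocks of Lemma 7 for $(\tau_j,k_j)$. For $x=(x^1,\dots,x^K)$ define $W=(W_1,\dots,W_K)$ by
$$W_j(x)=(1-\chi_{j-1}^2)\,G_j(x^j)+\chi_{j-1}^2\,\Lambda_jM_jx^j,$$
where $\chi_j=\chi_j(x^j)$ and $\chi_0=0$. By (a) and (b), $W$ has a zero of norm at most $114b\sqrt P$. The map $W$ is locally Lipschitz, so monotonicity and Lipschitz bounds can be checked on its Jacobian almost everywhere. This Jacobian is block lower bidiagonal.

*Monotonicity.* Let $s_j$ and $c_j$ be the contributions to $v^\top W'v$ of the diagonal and subdiagonal blocks in row $j$. Then $s_j\ge\chi_{j-1}^2\Lambda_jQ_j(v^j)$. If $c_j\ne0$, then $\nabla\chi_{j-1}\ne0$, and (d) gives $s_{j-1}=\Lambda_{j-1}Q_{j-1}(v^{j-1})$. By (c) and (d),
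$$|c_j|\le1320\Lambda_j\chi_{j-1}\sqrt{Q_{j-1}(v^{j-1})Q_j(v^j)}.\tag{4.2}$$
Hence $|c_j|\le\sqrt{s_{j-1}s_j}\le(s_{j-1}+s_j)/2$, and $v^\top W'v\ge0$.

*Growth.* Let $j_0$ be the first index with $x^j\notin\mathcal B_j$. For $j\le j_0$ we have $W_j=G_j$ near $x$. Thus $\|W(x)\|\ge\tau_{j_0}>\varepsilon$, and $\Lambda_j\le\ell(\|W(x)\|)$ for all $j\ge j_0$.

The diagonal blocks have norm at most $\ell(\|W(x)\|)$ for $j<j_0$, by (b), and at most $2\Lambda_j$ for $j\ge j_0$. Subdiagonal blocks occur only for $j>j_0$, and by (4.2) have norm at most $\Lambda_{j-1}$. Therefore $\|W'\|\le3\ell(\|W\|)$. If there is no index $j_0$, this bound follows from (b) alone.

*Resisting oracle.* For $0\le i\le k_j$, consider the subspace on which all blocks after the $j$th vanish and $x^j$ is supported in its first $i$ coordinates. List these subspaces in increasing order as $E_0=\{0\}\subset E_1\subset\cdots$. There are more than $P$ of them. By (e), $W(E_i)\subset E_{i+1}$ for $i<P$. On each of them $x^K\notin\mathcal B_K$, so $\|W\|>\varepsilon$.

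Translate so that $x_0=0$, and set $F(x)=UW(U^\top x/3)$, where $U$ is an $n\times2P$ matrix with orthonormal columns. Any such $F$ satisfies Assumption 1 and has a zero of norm at most $342b\sqrt P$.

Choose $U$ during the run. After request number $i=0,\dots,P-1$, choose the columns for the coordinates of $E_{i+1}$ not in $E_i$. Take them orthogonal to the earlier columns and to all points requested so far. Choose the remaining columns in the same way at the end. This is possible because $n\ge3P$.

Request $i$ then satisfies $U^\top x\in E_i$. Its answer involves only columns already chosen and has norm greater than $\varepsilon$. $\square$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\ell$ be as in Assumption 1, let $R,\varepsilon>0$ and let $n\ge\mathcal N(R,\varepsilon)$. Consider any deterministic method that accesses $F$ through its values, even one that knows $\ell$, $R$ and $\varepsilon$. There is a map on $\mathbb R^n$ satisfying Assumption 1, with a zero within $R$ of $x_0$, on which the method needs at least $c\,\mathcal N(R,\varepsilon)$ evaluations to evaluate a point with $\|F\|\le\varepsilon$.*

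*Proof.* Choose $T$ such that $Z=\min\{RA_\varepsilon(T),R^2/m(T)^2\}$ is at least $(\mathcal N-1)/2$. Put $P_0=Z/(2\cdot342^2)$. One evaluation is always needed, so we may assume $P_0\ge1$. With $b=R/\sqrt Z$ we have
$$b\ge m(T),\qquad b^2A_\varepsilon(T)^2\ge Z.$$

Split $(\varepsilon,T]$ into the intervals $I_i$ on which $2^i\le\ell<2^{i+1}$. In each nonempty $I_i$ choose $\tau_i\le2\inf I_i$. Then
$$\int_{I_i}\frac{\ell(t)^2}{t^3}\,dt\le\frac{8\ell(\tau_i)^2}{\tau_i^2}.$$
Put $k_i=\lfloor b^2\ell(\tau_i)^2/\tau_i^2\rfloor$. Since $\tau_i/\ell(\tau_i)\le m(\tau_i)\le b$, we have $k_i\ge1$, and rounding loses at most a factor $2$. Hence
$$\sum_ik_i\ge Z/16,\qquad2^{i-1}\le\Lambda_i\le\ell(\tau_i)<2^{i+1}.$$

Some residue class of $i$ modulo $23$ has $\sum k_i\ge Z/368\ge P_0$. Within this class the $\Lambda_i$ differ by factors of at least $2^{21}>1320^2$. If some $k_i\ge P_0$, keep only that block and reduce $k_i$ to $\lceil P_0\rceil$. Otherwise keep a subfamily whose $k_i$ have a sum in $[P_0,2P_0]$.

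In both cases, list the blocks by decreasing $i$. Lemma 8 then applies with $P_0\le P\le2P_0$, since $3P\le Z\le n$. As $342b\sqrt P\le R$, the theorem follows. $\square$

Theorems 2 and 4 identify (1.5) as the deterministic complexity in high dimension. We evaluate it for several growth functions.

**Corollary 2.** *For $L_0,L_1,\alpha>0$, put $t_*=(L_0/L_1)^{1/\alpha}$. Then $\mathcal N(R,\varepsilon)$ has the orders in Table 1, with constants depending only on $\alpha$ or $p$.*

**Table 1.** Optimal numbers of evaluations.

| $\ell(t)$ | Range | Order of $\mathcal N(R,\varepsilon)$ |
|---|---|---|
| $L_0+L_1t^\alpha$, $\alpha<1$ | $\varepsilon\le t_*$ | $1+L_0R/\varepsilon$ |
| $L_0+L_1t$ | $\varepsilon\le L_0/L_1$ | $1+L_0R/\varepsilon+(L_1R)^{6/5}$ |
| $L_0+L_1t^\alpha$, $\alpha>1$ | $\varepsilon\le t_*$ | $1+L_0R/\varepsilon+(L_0R/t_*)^2$ |
| $(e+t)\ln^p(e+t)$, $-\frac12<p<1$ | $\varepsilon=1$, $R\ge1$ | $R^{6/(5-2p)}$ |

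*Proof.* In the first three rows, rescale so that $L_0=L_1=1$ and $\varepsilon\le1$. In all rows, the values $T\le2$ contribute $O(R/\varepsilon)$ to (1.5), and $T=2\varepsilon$ shows that $\mathcal N$ is at least of order $1+R/\varepsilon$. For $T\ge2$ put $h=\ln T$.

- If $\alpha<1$, then $A_\varepsilon(T)=O(1/\varepsilon)$.
- If $\alpha=1$, then $A_\varepsilon(T)\asymp1/\varepsilon+\sqrt h$ and $m(T)\asymp h$. The terms $R\sqrt h$ and $R^2/h^2$ are equal at $h=R^{2/5}$.
- If $\alpha>1$, then $m(T)\asymp1$, while $A_\varepsilon(T)\to\infty$ as $T\to\infty$.
- In the last row, $A_1(T)\asymp h^{p+1/2}$ and $m(T)\asymp h^{1-p}$. The two terms balance at $h=R^{2/(5-2p)}$. $\square$

## 5 Conclusions

For solvable monotone equations satisfying (1.3), the deterministic evaluation complexity in high dimension is (1.5), up to a constant factor. A single low-storage method based on the three-term direction of [8] attains it for every $\ell$, provided a bound on the distance to a solution is supplied. For linear $\ell$ that bound is not needed, and convergence itself requires no Lipschitz condition.

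The lower bound is proved for deterministic methods only. We do not prove an optimal bound for general $\ell$ when the radius is unknown. The constants are large and have not been optimized, and no numerical experiments were carried out.
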